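# Can Agents with Different Causal Misperceptions All Be Fooled at Once?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents observe a common signal and estimate a variable in $[0,1]$. Each fits his own directed acyclic graph to the objective distribution of $n+1\ge4$ variables. Spiegler (2020) characterized the graphs that are vulnerable to a systematic bias. I show that, when the objective distribution is unrestricted, a single distribution fools all vulnerable graphs, almost all of the time, by almost the whole range of the variable. I also find the exact asymptotic cost of doing so. If variables take at most $m$ values and graphs give each variable at most $d\ge2$ direct causes, the largest common bias is $1-(C+o(1))m^{-1/(2D+3)}$ as $m\to\infty$, where $D=\min\{d,n-2\}$ and $C$ is explicit. The asymptotically optimal distribution is built from a cryptographic key distribution scheme. The matching bound comes from an entropy argument that involves only $D+2$ agents.

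## 1 Introduction

A firm that cultivates a reputation faces many consumers, and a central bank faces many forecasters. Members of such an audience learn from the same data, but they organize the data with different theories. One might hope that this diversity protects them, because a statistical pattern that misleads one theory can be harmless to another.

Spiegler (2020) studies an agent whose theory is a directed acyclic graph (DAG). He shows that the agent's estimates are correct on average, for every objective distribution, exactly when the DAG is perfect. He also characterizes the DAGs that can be biased about a given variable, which I call *vulnerable*. His point of departure is the saying, attributed to Lincoln, that one cannot fool all of the people all of the time. However, his necessity proof tailors a distribution to each DAG, and the biases in his applications are moderate. This paper asks how large a bias *one* distribution can induce in *all* vulnerable agents.

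*Example 1.1: Three consumers*

Let $x_1$ be a product's quality, $x_0$ a review, $x_2$ spending on sponsorship and $x_3$ the price. Consumer $a$ holds the model $1\to0\leftarrow2$.

Quality is high with probability $\alpha$. Otherwise it takes one of $M$ equally likely values near zero. Sponsorship also has $M$ equally likely values, and when quality is low the two variables almost always have the same index. Call this index a *key*. The review is almost always ordinary, but the rare mismatches between the keys are followed by an unusual review.

Consumer $a$ treats quality and sponsorship as independent. He therefore expects low quality to produce a mismatch with probability $1-1/M$, and he regards an ordinary review as excellent news. His posterior on high quality is approximately
$$\frac{\alpha}{\alpha+(1-\alpha)/M}.$$
When $\alpha=0.01$ and $M=10{,}000$, this is $0.99$.

Consumer $b$ holds the model $1\to0\leftarrow3$. We can fool him too, by placing the same key in the price. Now add consumer $c$, whose model is that of $a$ together with the links $3\to1$ and $3\to2$. For him, the price explains why the keys match, and he is not fooled. We can deceive all three consumers by giving sponsorship and the price separate keys, but then quality needs $M^2$ values.

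*Overview of the results*

The main result determines how this cost grows. Consider all vulnerable DAGs on $n+1\ge 4$ variables with at most $d\ge2$ direct causes per variable, and let $D=\min\{d,n-2\}$. To bias all of them by $1-\varepsilon$, it is necessary and sufficient to have
$$\left(\frac{C+o(1)}{\varepsilon}\right)^{2D+3}$$
values per variable as $\varepsilon\to0$, for an explicit constant $C$. In particular, once $n\ge d+2$, the asymptotic cost depends only on how many causes the agents are willing to entertain.

Section 4 contains three further results. Any single vulnerable agent can be fooled with about $4/\varepsilon^2$ values, so the large exponent is due to diversity. When variables are coarse, diversity does protect part of the population. Finally, the unbiasedness that Spiegler establishes for normal distributions fails in every Wasserstein neighborhood of such a distribution.

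## 2 The Model

Let $N=\{0,1,\dots,n\}$, with $n\ge3$. Each variable $x_v$ takes values in a finite set $X_v\subset\mathbb R$. Agents observe $x_0$ and estimate $x_1$, and I normalize $X_1\subset[0,1]$. An *objective distribution* $p$ has full support on $\prod_vX_v$. Its *size* is $\max_v|X_v|$. The sets $X_v$ are part of the choice of $p$.

An agent is a DAG $R$ on $N$, where $R(v)$ denotes the parents of $v$. A variable that he ignores can be treated as an isolated node. His belief, estimate and bias are
$$p_R(x)=\prod_{v\in N}p(x_v\mid x_{R(v)}),\qquad e_R(x_0)=\sum_{x_1}p_R(x_1\mid x_0)\,x_1,\qquad b_R(p)=E(e_R)-E(x_1).$$
Here $E$ is expectation under $p$. Note that $|b_R(p)|\le1$.

**Definition 1** *A DAG $R$ is **vulnerable** if $b_R(p)\ne0$ for some $p$. For $d\ge2$, $\mathcal R_d$ is the set of vulnerable DAGs in which every node has at most $d$ parents.*

Thus $\mathcal R_n$ contains every agent who can be fooled at all.

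**Definition 2** *The **largest common bias** of a population $\mathcal R$ is*
$$B(\mathcal R,m)=\sup_{p\text{ of size at most }m}\ \min_{R\in\mathcal R}|b_R(p)|.$$

## 3 General Results

A *v-collider* with *head* $c$ is a configuration $j\to c\leftarrow h$ in which $j$ and $h$ are not linked. A DAG without v-colliders is *perfect*. A *root* is a node without parents. I use the following known result.

**Fact (Spiegler (2020), Corollary 2 and Proposition 2)** *If $R$ is perfect, then for every $p$ we have $p_R(x_v)\equiv p(x_v)$ at every node $v$, and $b_R(p)=0$.*

Given $R$, let $U$ be the set of ancestors of $0$, excluding $0$ itself, and let $A=U\cup\{0\}$. Let $W$ be the set of nodes outside $A$ that equal $1$ or are ancestors of $1$. A *back door* is a directed path from a node of $U$ to $1$ that avoids $0$. The path may consist of one node, so there is a back door whenever $1\in U$. The next lemma rearranges the sufficiency part of Spiegler's Proposition 4.

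**Lemma 1** *Every vulnerable DAG is of one of two types.*

*Type I: It has a back door and a v-collider with head in $A$.*

*Type II: It is not of type I, and it has a v-collider with head in $W$.*

**Proof.** Nodes outside $A\cup W$ sum out of $p_R(x_0,x_1)$. Suppose that $R$ is of neither type, so that no v-collider has its head in $W$. If none has its head in $A$, the Fact applies to the DAG on $A\cup W$. Otherwise there is no back door. Then $1\in W$, and all parents of nodes in $W$ lie in $W\cup\{0\}$. Hence $p_R(x_W\mid x_0)=\prod_{w\in W}p(x_w\mid x_{R(w)})$. The DAG induced on $W\cup\{0\}$ gives the same estimate and is perfect, so the Fact applies again. ∎

Throughout the paper, denote
$$D=\min\{d,n-2\},\qquad\gamma=2D+3,\qquad C=\frac{\gamma}{\left[(D+1)^{D+1}(D+2)^{D+2}\right]^{1/\gamma}}.$$

**Theorem 1** *Fix $n\ge3$ and $d\ge2$. As $m\to\infty$,*
$$B(\mathcal R_d,m)=1-(C+o(1))\,m^{-1/\gamma}.$$
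*The same formula holds for a subpopulation $\mathcal R^*\subset\mathcal R_d$ of $D+2$ agents.*

For instance, when $d=2$ and $n\ge4$, the largest common bias is asymptotically $1-Cm^{-1/7}$ with $C\approx1.98$. When DAGs are unrestricted, $\gamma=2n-1$.

### 3.1 Fooling All Vulnerable Agents

**Proposition 1** *Let $M$ be a prime, with $M\ge n$ unless $D=n-2$. Let $L$ be a positive integer and $\alpha\in(0,1)$, and suppose that*
$$\eta=\max\left\{\frac1{\alpha M},\frac1{\alpha^2LM}\right\}\le1.$$
*For every $\delta>0$ there is an objective distribution of size at most $LM^{D+1}+2$ with the following properties. First, $E(x_1)\le\alpha+\delta$. Second, with probability at least $1-\delta$, every DAG of type I or II with at most $d$ parents per node has $e_R(x_0)\ge1-\eta-\delta$.*

Since $\alpha$ and $\eta$ can both be small, every DAG of type I or II is vulnerable. Moreover, the agents err in the same direction after the same signals. Their mean estimate, their median estimate and even their lowest estimate are all close to one, while $E(x_1)$ is close to zero.

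Example 1.1 suggests what the construction needs. Every pair of potential causes should share a key, and no small set of other variables should reveal it. Blom (1985) solved this problem for communication networks, and I use his scheme.

Choose vectors $u_1,\dots,u_n\in\mathbb F_M^{D+1}$, any $D+1$ of which are linearly independent. If $M\ge n$, take $u_v=(1,v,\dots,v^D)$. If $D=n-2$, the unit vectors and their sum work for every $M$. Set $u_0=u_1$.

Let $\Omega$ be the additive group of pairs $\omega=(F,g)$, where $F$ is a symmetric $(D+1)\times(D+1)$ matrix over $\mathbb F_M$ and $g\in\mathbb Z_L$. The *share* of node $v$ is
$$s_v(\omega)=(Fu_v,\,g).$$
The *key* that a share $(a,g)$ holds toward node $h$ is $(u_h\cdot a,\,g)$. Shares at $j$ and $h$ *match* if they hold the same key toward each other. Shares that come from the same $\omega$ match, because $F$ is symmetric.

Each variable takes as values its possible shares and two further symbols, $H$ ("high") and $\bot$ ("anomaly"). Define $p^*$ by drawing $\omega$ uniformly and then, independently of $\omega$:

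- with probability $1-\alpha$, setting $x_v=s_v(\omega)$ for every $v$;
- with probability $\alpha$, setting $x_0=s_0(\omega)$ and $x_v=H$ for every $v\ne0$.

The objective distribution is a small perturbation of $p^*$, in which a combination of causes that is impossible under $p^*$ is followed by $\bot$. The shares of $x_1$ receive numerical values near zero, and its other two symbols receive values near one.

Under $p^*$, the signal says nothing about whether $x_1$ is high. A vulnerable agent nevertheless believes that a low $x_1$, together with an ordinary signal, requires two separately drawn keys to coincide. The common component $g$ handles DAGs with several roots. Such DAGs also regard the high state as a coincidence, so the low state must be made to look less likely still. The Appendix verifies the construction for all DAGs.

### 3.2 The Cost of Fooling a Diverse Population

I now define $\mathcal R^*$. Nodes that are not mentioned are isolated.

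- The DAGs $R_0$ and $R_0'$ both contain $2\to0\leftarrow3$. In addition, $R_0$ contains $2\to1$ and $R_0'$ contains $3\to1$.
- Let $k_0=3$, $k_1=1$ and $k_t=t+2$ for $t\ge2$, and let $S_t=\{k_0,\dots,k_{t-1}\}$. For $t=1,\dots,D$, the DAG $R_t$ fully connects $S_t$, has links from every node of $S_t$ into $2$ and into $k_t$, and contains $2\to0\leftarrow k_t$.

These $D+2$ DAGs are of type I and have at most $d$ parents per node. Hence they belong to $\mathcal R_d$.

**Proposition 2** *Suppose that $p$ has size at most $m$ and $|b_R(p)|\ge1-\varepsilon$ for every $R\in\mathcal R^*$. Then*
$$m^{1/\gamma}\ge(1-o(1))\,C/\varepsilon,$$
*where $o(1)$ depends only on $\varepsilon$ and vanishes as $\varepsilon\to0$.*

The idea is as follows. Suppose that $E(x_1)\approx\alpha$ and the estimates average about $1-\eta$. Agent $R_t$ knows the marginal distribution of $x_1$. To be so confident that $x_1$ is high, he must assign probability of about $\alpha\eta$ to what actually happens. His only relevant error is to neglect the dependence between $x_2$ and $x_{k_t}$ given $x_{S_t}$. This dependence must therefore carry about $\ln(1/\alpha\eta)$ units of information. Agents $R_0$ and $R_0'$ together require $\ln(1/\alpha^2\eta)$ units. Each $R_t$ controls for the variables that were used against his predecessors, so these requirements add up inside the single variable $x_2$.

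**Proof of Theorem 1.** Let $\varepsilon_m=Cm^{-1/\gamma}$, $\alpha=(D+2)\varepsilon_m/\gamma$ and $\eta_0=(D+1)\varepsilon_m/\gamma$. Then
$$\alpha+\eta_0=\varepsilon_m,\qquad\alpha^{D+2}\eta_0^{D+1}=1/m.$$
Let $M$ be the largest prime not exceeding $1/(\alpha\eta_0)$, and let $L=\lfloor1/\alpha\rfloor-1$. For large $m$, Proposition 1 applies, and $LM^{D+1}+2\le(L+1)M^{D+1}\le m$. By the prime number theorem, $\eta=(1+o(1))\eta_0$. Hence
$$B(\mathcal R^*,m)\ge B(\mathcal R_d,m)\ge1-(1+o(1))\varepsilon_m.$$
For the converse, apply Proposition 2 with $\varepsilon=1-B(\mathcal R^*,m)+1/m$, which tends to zero. This gives $B(\mathcal R^*,m)\le1-(1-o(1))\varepsilon_m$. ∎

*Comment: What the construction assumes*

The designer controls the whole joint distribution, and agents know every conditional probability that their models require, including those that condition on very rare events. These assumptions also underlie Spiegler's general results. In an application where a principal controls only part of the distribution, the upper bound on the common bias still applies, but it need not be attained.

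## 4 Extensions

The proofs for this section are in the Appendix.

### 4.1 A Single Agent

The exponent in Theorem 1 might conceivably be due to one agent who is especially hard to fool. The following benchmark rules this out.

**Proposition 3** *Every vulnerable $R$ satisfies $B(\{R\},m)\ge1-2/\sqrt{m-2}$ for all $m\ge3$. For $R=R_1$, we have $B(\{R\},m)=1-(2+o(1))/\sqrt m$ as $m\to\infty$.*

Thus order $\varepsilon^{-2}$ values suffice against any individual, whereas order $\varepsilon^{-(2n-1)}$ values are needed against the whole population.

### 4.2 Coarse Variables

Theorem 1 holds $n$ fixed. The next bounds apply to all $n$ and $m$.

**Proposition 4** *For all $n\ge3$ and $d,m\ge2$,*
$$B(\mathcal R_d,m)\le\sqrt{\frac{\ln m}{2(D+1)}}\qquad\text{and}\qquad B(\mathcal R_n,m)\ge1-3m^{-1/(2n-1)}.$$
*In particular, $B(\mathcal R_n,m)\to0$ if $(\ln m)/n\to0$, and $B(\mathcal R_n,m)\to1$ if $(\ln m)/n\to\infty$.*

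Lincoln's saying therefore has a range of validity. If each variable has far fewer digits than there are variables, every distribution leaves some vulnerable agent nearly unbiased. If each has far more, all of them can be fooled almost completely.

### 4.3 Nearly Normal Distributions

Spiegler's Proposition 7 shows that every DAG is unbiased under a multivariate normal distribution. This property is not robust to small perturbations in the following sense. Drop the normalization $X_1\subset[0,1]$. The Wasserstein distance between two distributions is the infimum of $E\|x-y\|$ over their couplings.

**Proposition 5** *Let $\pi$ be a distribution on $\mathbb R^{n+1}$ with finite mean, for instance a normal one. Let $\tau\in\mathbb R$ and $\delta>0$. There is an objective distribution within Wasserstein distance $\delta$ of $\pi$ under which, with probability at least $1-\delta$, every vulnerable agent's estimate is within $\delta$ of $\tau$.*

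## 5 Related Literature

The model of belief formation is due to Spiegler (2016). The question of systematic fooling and the characterization of vulnerable DAGs are due to Spiegler (2020). His necessity proof already uses nearly perfect correlation between perceived causes, together with freely chosen consequences of their rare disagreements. The present paper makes this device work against all DAGs at once and determines its cost.

The closest quantitative study is Eliaz, Spiegler and Weiss (2021). They find the largest false correlation that a recursive linear model can produce while preserving individual variances. There, one model is chosen together with the data. Here, one distribution must defeat every model, and the object of interest is the average estimate. Levy, Moreno de Barreda and Razin (2022) obtain full manipulation of a receiver who neglects correlation among many signals. My agents observe one signal and differ in what they neglect. Eliaz and Spiegler (2020) study competition among different causal models, and Ambuehl, Bhui and Thysen (2026) survey the field.

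Two ideas come from cryptography. The symmetric-matrix scheme is Blom's (1985). Bounding a user's stored information by adding up the entropies of his keys is the method of Blundo et al. (1998). In their setting, secret keys are the design requirement. In Proposition 2, the analogous information requirements are derived from the agents' biases.

## 6 Conclusion

When the objective distribution is unrestricted, Spiegler's necessity result holds in a very strong form: one distribution gives every vulnerable agent an almost maximal bias. Diversity of causal models does not prevent this, but it raises the number of values the variables must take, by the amount given in Theorem 1. I have not determined the exact order of the common bias for coarse variables, or the corresponding formula when agents observe several variables.

## Appendix: Proofs

The following lemma allows us to work with distributions that lack full support.

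**Lemma 2** *Let $p^*$ be a distribution on a finite product set, in which every variable has a symbol $\bot$ of probability zero. Define $q_R$ by drawing the variables in an order consistent with $R$, as follows. If $p^*(x_{R(v)})>0$, draw $x_v$ from $p^*(\cdot\mid x_{R(v)})$. Otherwise set $x_v=\bot$. Then there are full-support distributions $p^\lambda$ such that, as $\lambda\to0$, $p^\lambda\to p^*$ and $p^\lambda_R\to q_R$ for every $R$.*

**Proof.** Let $\nu_v$ select $\bot$ with probability $1-\lambda$ and a uniformly random symbol otherwise. Put $p^\lambda=(1-\lambda)p^*+\lambda\prod_v\nu_v$. If $p^*(x_{R(v)})>0$, then $p^\lambda(\cdot\mid x_{R(v)})\to p^*(\cdot\mid x_{R(v)})$. Otherwise this conditional distribution equals $\nu_v$, which converges to the point mass on $\bot$. ∎

Under $q_R$, with probability one,
$$x_v\ne\bot\quad\Longrightarrow\quad p^*(x_v,x_{R(v)})>0.\tag{1}$$
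In particular, $\bot$ passes from a node to all its descendants.

### Proposition 1

Take $p^*$ from Section 3.1. Fix $R$ of type I or II with at most $d$ parents per node, and write $q=q_R$. Draw the nodes of $A$ first, then those of $W$. Let $G$ be the event that $x_0$ is a share, and let $T$ be the event that $x_1$ is a share. By (1), if $x_v\ne\bot$, then the nodes of $\{v\}\cup R(v)$ other than $0$ all hold shares or all hold $H$, and any two shares in $\{v\}\cup R(v)$ match. Node $0$ never holds $H$.

Let $r$ be the number of roots in $U$. If all of them draw $H$, then every node of $U$ holds $H$ and $x_0$ is a share. Hence
$$q(G)\ge\alpha^r.\tag{2}$$

**Step 1: Symmetry.** Fix $\omega'\in\Omega$. Translate a configuration by adding $s_v(\omega')$ to every $x_v$ that is a share, leaving $H$ and $\bot$ unchanged. Translation preserves $p^*$. It therefore preserves each conditional distribution that defines $q$, and $q$ itself. Translations preserve $T$ and act transitively on the shares of node $0$. Thus every such share $s$ satisfies
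$$q(x_0=s)>0,\qquad q(T\mid x_0=s)=q(T\mid G).\tag{3}$$

**Step 2: Unlinked causes rarely match.** Let $j\to c\leftarrow h$ be a v-collider with $c\in A\cup W$, where $h$ is drawn after $j$. I claim that, given all draws before $h$, the probability that $x_j$ and $x_h$ are matching shares is at most $1/M$.

We must first deal with the convention $u_0=u_1$. Suppose that one of the nodes $0,1$ belongs to $\{j,h\}$. By acyclicity, $c$ is the other node or an ancestor of it. That other node is then a descendant of both $j$ and $h$, so it lies outside $\{j,h\}\cup R(h)$. In all cases, therefore, $u_j$ and $u_h$ are different members of the list $u_1,\dots,u_n$, and the parents of $h$ use at most $D$ of the remaining $n-2$ members.

Extend the parents' vectors to exactly $D$ of these remaining members, and let $w\ne0$ be orthogonal to all $D$. Since any $D+1$ members are independent, $w\cdot u_j\ne0$ and $w\cdot u_h\ne0$.

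Given the earlier draws and given that $x_h$ is a share, $x_h$ is distributed as $s_h(\omega)$, where $\omega$ is uniform subject to the shares held by the parents of $h$. Adding $\beta ww^\top$ to $F$, for $\beta\in\mathbb F_M$, preserves these constraints. It shifts $u_j^\top Fu_h$ by $\beta(w\cdot u_j)(w\cdot u_h)$. Thus the first coordinate of $h$'s key toward $j$ is uniform on $\mathbb F_M$, which proves the claim.

**Step 3: Type II.** Take a v-collider $j\to c\leftarrow h$ with $c\in W$. A directed path from $c$ to $1$ avoids $0$. By (1), $T$ implies that $x_c$ is a share, and hence that $x_j$ and $x_h$ are matching shares. Since $R$ is not of type I, one of two cases holds.

If no v-collider has its head in $A$, then the Fact, applied to the DAG on $A$, and Lemma 2 give $q(G)=1$. Step 2 yields $q(T\mid G)\le1/M$.

If there is no back door, then $j,h\in W\cup\{0\}$. The later of the two is drawn after $x_0$, so Step 2 again yields $q(T\mid G)\le1/M$.

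In both cases, $q(T\mid G)\le\eta$.

**Step 4: Type I.** Here $r\ge1$. Let $K$ be the event that every node of $A$ holds a share. Every node of $U$ has a directed path within $U$ to a parent of $0$. By (1), on $G$ the nodes of $U$ therefore all hold shares or all hold $H$. On $T$, the first node of a back door holds a share. Hence $T\cap G\subseteq K$, up to a null event.

If $r=1$, apply Step 2 to a v-collider with head in $A$. This gives $q(K)\le1/M$, and (2) gives $q(T\mid G)\le1/(\alpha M)\le\eta$.

If $r\ge2$, I claim that
$$q(K)\le(LM)^{-(r-1)}.\tag{4}$$
At any stage of drawing $A$, split the nodes already drawn into the connected components of the graph they induce. Each component contains the parents of its members. The components are thus independent, and the distribution of each is invariant under translation. Both properties survive conditioning on the event that all nodes drawn so far hold shares.

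Suppose that the next node has parents in $\ell\ge1$ components. Choose one parent from each, $j_1,\dots,j_\ell$, and note that they lie in $U$. For the new node to hold a share, $x_{j_2},\dots,x_{j_\ell}$ must all match $x_{j_1}$. For $i\ge2$, the homomorphism $(F,g)\mapsto(u_{j_1}^\top Fu_{j_i},g)$ maps $\Omega$ onto $\mathbb F_M\times\mathbb Z_L$, as the matrices $\beta ww^\top$ of Step 2 show. By invariance, the keys that $j_2,\dots,j_\ell$ hold toward $j_1$ are uniform on this group. They are independent of each other and of $x_{j_1}$. The new node therefore holds a share with conditional probability at most $(LM)^{-(\ell-1)}$.

Each root adds one component, each other node reduces the number of components by $\ell-1$, and $A$ is connected. The numbers $\ell-1$ thus sum to $r-1$, which proves (4). Since $\alpha M\ge1$, (2) and (4) give
$$q(T\mid G)\le\frac1{\alpha^2LM}\,(\alpha LM)^{-(r-2)}\le\eta.$$

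**Step 5: Numerical values.** Assume without loss of generality that $\delta<1$. Give the shares of $x_1$ distinct values in $[0,\delta/2]$, and give its symbols $H,\bot$ distinct values in $[1-\delta/2,1]$. Label the symbols of the other variables by arbitrary distinct numbers.

Under $p^*$, the mean of $x_1$ is at most $\alpha+\delta/2$, and $x_0$ is always a share. By (3) and Steps 3 and 4, the $q_R$-expectation of $x_1$ given any share at $0$ is at least $1-\eta-\delta/2$. There are finitely many DAGs and shares, so $p^\lambda$ from Lemma 2 has the required properties for small $\lambda$. ∎

### Proposition 2

Let $\mathrm{KL}$ denote relative entropy and $I$ mutual information under $p$, in natural logarithms. The standard information inequalities used below can be found in Cover and Thomas (2006).

**Lemma 3** *Let $\alpha,\eta\in[\varepsilon^2,2\varepsilon]$ and $a\in\{1,2\}$. Let $P,Q$ be probability measures on a finite set, and let $z$ be a random variable with full support under $Q$. Suppose that events $\mathsf{Lo}$ and $\mathsf{Hi}$ satisfy*
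$$P(\mathsf{Lo})\ge1-2\alpha,\quad Q(\mathsf{Hi})\le\alpha^a,\quad E_P[Q(\mathsf{Lo}\mid z)]\le\eta,\quad E_P[1-Q(\mathsf{Hi}\mid z)]\le2\eta.$$
*Then, for small $\varepsilon$ and with an absolute implied constant,*
$$\mathrm{KL}(P\|Q)\ge\ln\frac1{\alpha^a\eta}-O\!\left(\sqrt\varepsilon\,\ln\frac1\varepsilon\right).$$

**Proof.** Let $Z$ be the set of values of $z$ for which $Q(\mathsf{Hi}\mid z)\ge1-\sqrt\varepsilon$. Then $Q(Z)\le\alpha^a/(1-\sqrt\varepsilon)$. By Markov's inequality,
$$\theta:=P(\mathsf{Lo},\,z\in Z)\ge1-2\alpha-2\eta/\sqrt\varepsilon=1-O(\sqrt\varepsilon).$$
Partition the space into one cell $(\mathsf{Lo},z)$ for each $z\in Z$, and one remaining cell. Passing to a partition cannot increase relative entropy, so
$$\mathrm{KL}(P\|Q)\ge\sum_{z\in Z}P(\mathsf{Lo},z)\ln\frac{P(\mathsf{Lo},z)}{Q(z)}+\sum_{z\in Z}P(\mathsf{Lo},z)\ln\frac1{Q(\mathsf{Lo}\mid z)}+(1-\theta)\ln(1-\theta).$$
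The first sum is at least $\theta\ln(\theta/Q(Z))$, by the log-sum inequality. The second is at least $\theta\ln(\theta/\eta)$, by Jensen's inequality. Therefore
$$\mathrm{KL}(P\|Q)\ge\theta\ln\frac{\theta^2(1-\sqrt\varepsilon)}{\alpha^a\eta}+(1-\theta)\ln(1-\theta).$$
The claim follows, because $1-\theta=O(\sqrt\varepsilon)$ and $\alpha^a\eta\ge\varepsilon^6$. ∎

Now let $p$ be as in the proposition, with $\varepsilon<1/2$. A bias of at least $1-\varepsilon$ forces $E(x_1)\le\varepsilon$, and a bias of at most $-(1-\varepsilon)$ forces $E(x_1)\ge1-\varepsilon$. All the biases therefore have the same sign. Replacing $x_1$ by $1-x_1$ if necessary, assume they are positive. Put
$$\alpha=E(x_1)+\varepsilon^2,\qquad\eta=\varepsilon-E(x_1)+\varepsilon^2.$$
Then $\alpha,\eta\in[\varepsilon^2,2\varepsilon]$, and $E(1-e_R)\le\eta$ for every $R\in\mathcal R^*$.

*The agents $R_t$, $t\ge1$.* Write $S=S_t$ and $k=k_t$. On $(x_S,x_2,x_k,x_0)$, define
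$$P=p(x_S,x_2,x_k)\,p(x_0\mid x_2,x_k),$$
$$Q=p(x_S)\,p(x_2\mid x_S)\,p(x_k\mid x_S)\,p(x_0\mid x_2,x_k).$$
Then $Q$ is the agent's belief, and $\mathrm{KL}(P\|Q)=I(x_2;x_k\mid x_S)$. Since $1\in S\cup\{k\}$, both measures give $x_1$ its true marginal. The measure $P$ also gives $x_0$ its true marginal.

Append to both measures a coin that lands heads with probability $x_1$. This leaves their relative entropy unchanged. Let $\mathsf{Hi}$ be heads, $\mathsf{Lo}$ be tails and $z=x_0$. Then $P(\mathsf{Hi})=Q(\mathsf{Hi})=E(x_1)$ and $Q(\mathsf{Hi}\mid z)=e_{R_t}(z)$. Lemma 3 with $a=1$ gives
$$I(x_2;x_{k_t}\mid x_{S_t})\ge\ln\frac1{\alpha\eta}-o(1).\tag{5}$$

*The agents $R_0$ and $R_0'$.* Let $P=p(x_2,x_3,x_0)$ and $Q=p(x_2)p(x_3)p(x_0\mid x_2,x_3)$, so that $\mathrm{KL}(P\|Q)=I(x_2;x_3)$. Append two conditionally independent coins that land heads with probabilities $E(x_1\mid x_2)$ and $E(x_1\mid x_3)$. Given $z=x_0$, their $Q$-probabilities of heads are $e_{R_0}(z)$ and $e_{R_0'}(z)$.

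Let $\mathsf{Hi}$ be two heads and $\mathsf{Lo}$ be two tails. Then $P(\mathsf{Lo})\ge1-2\alpha$. Since $x_2$ and $x_3$ are independent under $Q$, we have $Q(\mathsf{Hi})=E(x_1)^2\le\alpha^2$. Moreover,
$$Q(\mathsf{Lo}\mid z)\le1-e_{R_0}(z),\qquad1-Q(\mathsf{Hi}\mid z)\le(1-e_{R_0}(z))+(1-e_{R_0'}(z)).$$
Lemma 3 with $a=2$ gives
$$I(x_2;x_3)\ge\ln\frac1{\alpha^2\eta}-o(1).\tag{6}$$

*Adding up.* The entropy of $x_2$ is at most $\ln m$. By the chain rule, (5) and (6),
$$\ln m\ge\sum_{t=0}^DI(x_2;x_{k_t}\mid x_{S_t})\ge\ln\frac1{\alpha^{D+2}\eta^{D+1}}-(D+1)\,o(1).$$
The weighted arithmetic-geometric mean inequality gives $\alpha^{D+2}\eta^{D+1}\le((\alpha+\eta)/C)^\gamma$. Since $\alpha+\eta=\varepsilon(1+2\varepsilon)$, dividing by $\gamma$ and exponentiating completes the proof. ∎

### Proposition 3

Let $M=m-2$ and $\alpha=1/\sqrt M$. We may assume $M>4$, as the bound is otherwise trivial. I first select a set $Y$ of nodes and a v-collider $j\to c\leftarrow h$.

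If $R$ is of type II, let $Y=\varnothing$ and take $c\in W$.

If $R$ is of type I, extend a back door backward to a root $\rho\in U$. Let $Y$ consist of $\rho$ and the nodes reachable from it by directed paths that avoid $0$. Thus $1\in Y$. I claim that there is a v-collider with $c\in A$ and $j\in Y$. If $U\subseteq Y$, any v-collider with head in $A$ will do. Otherwise some node of $A$ has parents both inside and outside $Y$, since tracing parents back from $0$ would else give $U\subseteq Y$. Let $c$ be the earliest such node, with parents $j\in Y$ and $h\notin Y$. A link $j\to h$ would put $h$ in $Y$, and a link $h\to j$ would make $j$ an earlier such node. This proves the claim.

Define $p^*$ as follows. Nodes $j$ and $h$ receive a common key, uniform on $M$ symbols, and every other node receives a constant symbol. Call all these symbols *regular*. Independently, with probability $\alpha$, every node of $Y$ is changed to $H$. Let $q=q_R$ be as in Lemma 2. Let $G$ and $T$ be the events that $x_0$ and $x_1$, respectively, are regular. Since $j$ and $h$ are unlinked, the later one draws the earlier one's key with conditional probability at most $1/M$.

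For type II, the argument of Step 3 gives $q(T\mid G)\le1/M$. Here $q(G)>0$, because $q$ gives positive probability to every point in the support of $p^*$.

For type I, suppose that $\rho$ draws $H$. Then the nodes of $A\cap Y$ hold $H$ and the other nodes of $A$ are regular; no mismatch can arise, because $x_j=H$. Hence $q(G)\ge\alpha$. On $T\cap G$, (1) implies that $\rho$ is regular, then that all of $A$ is regular, and then that $x_j=x_h$. Hence $q(T\mid G)\le1/(\alpha M)$.

Assigning values as in Step 5 gives $B(\{R\},m)\ge1-\alpha-1/(\alpha M)=1-2/\sqrt M$.

For the second assertion, note that (5) with $t=1$ uses only the bias of $R_1$. It gives $m\ge(1-o(1))/(\alpha\eta)\ge(4-o(1))/\varepsilon^2$. ∎

### Proposition 4

Let $l_0,\dots,l_D$ be the first $D+1$ terms of the list $3,4,\dots,n,0$, and let $V_t=\{l_0,\dots,l_{t-1}\}$. For $t=0,\dots,D$, consider the DAG $R$ that fully connects $V_t$, has links from every node of $V_t$ into $2$ and into $l_t$, and contains $2\to1\leftarrow l_t$. It is of type II and belongs to $\mathcal R_d$. Denote its bias by $b_t$.

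Node $0$ is isolated or equals $l_t$, so $p_R(x_0)\equiv p(x_0)$. Hence $b_t$ is the difference between the expectations of $E(x_1\mid x_2,x_{l_t})$ under $p_R$ and under $p$. This function takes values in $[0,1]$. Pinsker's inequality, applied to the two distributions of $(x_{V_t},x_2,x_{l_t})$, gives $2b_t^2\le I(x_2;x_{l_t}\mid x_{V_t})$. By the chain rule, $2\sum_tb_t^2\le\ln m$, which proves the first bound.

For the second, let $\varepsilon=3m^{-1/(2n-1)}$, and assume $\varepsilon<1$ without loss of generality. Apply Proposition 1 with $D=n-2$, $\alpha=\varepsilon/2$, $L=\lceil2/\varepsilon\rceil$ and a prime $M\in[4/\varepsilon^2,8/\varepsilon^2]$, which exists by Bertrand's postulate. Then $\eta\le\varepsilon/2$, and the size is at most
$$\frac3\varepsilon\left(\frac8{\varepsilon^2}\right)^{n-1}+2\le\left(\frac3\varepsilon\right)^{2n-1}=m.\qquad∎$$

### Proposition 5

Let $y$ have a full-support distribution on a finite grid, within distance $\delta/2$ of $\pi$. Independently, let $z$ have the distribution over symbols constructed in Proposition 1 for $d=n$. Let $x_v$ encode the pair $(y_v,z_v)$ by a number close to $y_v$, except that $x_1$ is close to $\tau$ when $z_1$ is not a share. Choose these numbers so that each encoding is one-to-one.

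Every conditional probability in an agent's factorization is a product of a term in $y$ and a term in $z$. His posterior on $z_1$ given $x_0$ is therefore his posterior given $z_0$ in Proposition 1. By choosing the parameters there, we can make three quantities arbitrarily small:

- the probability that $z_0$ is not a share;
- the probability that $z_1$ is not a share;
- every vulnerable agent's posterior that $z_1$ is a share, given that $z_0$ is any share.

The grid and $\tau$ are fixed. With sufficiently accurate encodings, the second property gives $E\|x-y\|\le\delta/2$, and the other two give the claim about the estimates. ∎
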